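\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{tm}{Theorem}
\newtheorem{pn}{Proposition}
\newtheorem{la}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}

\title{A short proof of sure screening by local marginal empirical
likelihood, with corrected kernel and bandwidth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the sure screening theorem of Chang, Tang and
Wu (2016) for local marginal empirical likelihood. Pinsker's inequality turns
the loss of a contributing variable into a lower deviation of a single sum,
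and one Chernoff bound controls that sum. No Lagrange multiplier, large
deviation theorem or higher-order kernel is used. We work under the original
assumptions on smoothness, signal and tails, with a kernel that has a summable
envelope, for instance one that is bounded with compact support or is of
bounded variation. The published bound then follows for every admissible
bandwidth exponent above the smallest one. At the smallest exponent we also
require a small constant in the bandwidth and, for certain tails lighter than
Gaussian, a bounded conditional second moment. Counterexamples show that the
published statement fails if either requirement is omitted, or if unbounded
kernels are admitted.
\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 62G99; secondary 62H99.

\noindent\emph{Key words and phrases.} Empirical likelihood, kernel smoothing,
Pinsker's inequality, sure independence screening.

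\section{Introduction}\label{s1}

Independence screening shortens a long list of explanatory variables by
examining them one at a time; see Fan and Lv (2008) for linear models and Fan,
Feng and Song (2011) for additive models. Its basic guarantee is the sure
screening property, which says that with high probability no contributing
variable is discarded. Chang, Tang and Wu (2013) obtain this property for a
criterion built on the empirical likelihood ratio [Owen (1988)]. Chang, Tang
and Wu (2016), henceforth CTW, localize that criterion with a kernel. Their
Theorem~1 gives sure screening, with an exponential error bound, without
specifying the form of the regression function.

The existing analysis relies on large deviation theory. The foundational
result of Chang, Tang and Wu (2013) is derived from the theory in Saulis and
Statulevi\v{c}ius (1991) and Petrov (1995), and it distinguishes two zones of
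deviation. The same two zones appear in the bound of CTW, who also control the
smoothing bias with a kernel whose order matches the smoothness of the marginal
regressions. We know of no other proof of their theorem. This account follows
the two articles; we have not consulted their supplementary files.

Our proof consists of three short steps. First, Pinsker's inequality, applied
directly to the empirical likelihood weights, shows that a small likelihood
ratio forces a small sample mean. The optimal weights are never computed.
Second, a smooth function stays close to its maximum on an interval, so any
kernel of integral one detects it there. This takes the place of a bias
expansion, uses no vanishing moments, and covers a maximum on the boundary of
the support. Third, we add up the kernel windows in that interval and bound the
lower tail of the sum through one pointwise inequality for the exponential
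function, which is valid for every tail index. Beyond calculus and Markov's
inequality, the only result quoted is Pinsker's inequality.

The argument also shows where the published statement needs repair. CTW list
no boundedness condition on the kernel, and the theorem is false without one.
We assume a summable envelope, which the usual kernels have. With such a kernel
the theorem holds as published, except at the lower endpoint of the range of
bandwidth exponents. At that endpoint it can fail in two ways. We exhibit both
failures and prove the published bound under conditions that exclude them.

The individual devices are not new. Bounding a mean-constrained
Kullback--Leibler divergence by Pinsker's inequality is standard for bandit
problems; see Garivier et al.\ (2022, Section~2.1). Localizing near the maximum
of a smooth function is familiar from testing against sup-norm alternatives
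[D\"umbgen and Spokoiny (2001), Rohde (2008)]. Chernoff bounds with truncation
are classical [Fuk and Nagaev (1971)]. Our counterexamples use linear weights
of the kind found in Euclidean likelihood [Owen (2001)] and in Ram and Ramdas
(2026). What we contribute is their combination into a short proof, the
summation over windows that removes a logarithmic loss, and the corrections.

Section~\ref{s2} describes the procedure and states the results.
Section~\ref{s3} presents the counterexamples, and Section~\ref{s4} contains a
discussion. The whole proof of the theorem is in Appendix~\ref{sA}. The
counterexamples, which that proof does not use, are verified in
Appendix~\ref{sB}.

\section{Main results}\label{s2}

\subsection{Methods}

Let $\{(\bX_i,Y_i)\}_{i=1}^n$ be independent copies of $(\bX,Y)$, where
$\bX=(X_1,\ldots,X_p)^{\mathrm T}$, each $X_j$ has support $\X=[a,b]$, and
$\E(Y)=0$. The dimension and the distribution may depend on $n$. Write $\M_*$
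for the set of $j$ such that $\E(Y|\bX)$ depends on $X_j$, and put $s=|\M_*|$
and $f_j(x)=\E(Y|X_j=x)$.

Take a kernel $\K$ and a bandwidth $h\asymp n^{-w}$ with $w>0$, and let
$U_{ij}(x)=\K\{(X_{ij}-x)/h\}Y_i$. The local empirical likelihood ratio is
\begin{equation}\label{el}
\ell_j(x,0)=\inf\Biggl\{-2\sum_{i=1}^n\log(n\pi_i):\ \pi_i\ge0,\
\sum_{i=1}^n\pi_i=1,\ \sum_{i=1}^n\pi_iU_{ij}(x)=0\Biggr\},
\end{equation}
with $\inf\emptyset=\infty$. Given the set $\X_n$ of points of a nonrandom
partition of $\X$ and a threshold $\gamma_n$, the procedure of CTW retains
\[
\widehat\M_{\gamma_n}=\{1\le j\le p:\ell_j(0)\ge\gamma_n\},
\qquad\text{where }\ \ell_j(0)=\sup_{x\in\X_n}\ell_j(x,0).
\]

\subsection{Theoretical properties}

Fix an integer $r\ge0$. Each of the following conditions is implied by the
condition with the same label in CTW.
\begin{itemize}
\item[(A.1)] If $r=0$, then $|f_j(x)-f_j(x')|\le K_1|x-x'|^\alpha$ on $\X$,
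with $\alpha\in(0,1]$. If $r\ge1$, then $f_j$ has $r$ derivatives and
$\|f_j^{(r)}\|_\infty\le K_2$. We put $\varrho_1=\alpha$ in the first case and
$\varrho_1=r$ in the second.
\item[(A.2)] $X_j$ has a density $g_j$ with $0<K_3\le g_j\le K_4$ on $\X$. If
$r\ge1$, then $g_j$ has $r$ derivatives and $\|g_j^{(r)}\|_\infty\le K_5$.
\item[(A.3)] $\|f_j\|_\infty\ge c_1n^{-\kappa}$ for $j\in\M_*$, where $c_1>0$
and $0\le\kappa<\varrho_1/(2\varrho_1+2)$.
\item[(A.4)] The longest interval of the partition has length $n^{-\xi}$.
\item[(A.5)] $\Pb(|Y|\ge u)\le K_6\exp(-K_7u^\gamma)$ for all $u>0$, where
$K_6,K_7,\gamma>0$.
\item[(A.6)] $\int\K(u)\,du=1$, and $\K\ge0$ if $r=0$.
\end{itemize}
CTW also ask that $\K$ have order $r$, which we do not need. On the other hand,
some control of the size of $\K$ is indispensable (Example~\ref{ex3}), and we
assume
\begin{itemize}
\item[(K)] $K_0=\sum_{k\in\mathbb Z}\sup_{k\le u\le k+1}|\K(u)|<\infty$.
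\end{itemize}
This holds for all bounded kernels with compact support and all integrable
kernels of bounded variation. In particular it holds for the Gaussian kernel
and for the Epanechnikov kernel used by CTW.

The tuning parameters are chosen so that
\begin{equation}\label{tune}
w\in\Bigl[\frac{\kappa}{\varrho_1},\frac12-\kappa\Bigr),\qquad
\tau\in\Bigl(0,\frac12-\kappa-w\Bigr),\qquad \xi>w,\qquad
\gamma_n=\frac12c_1^2K_3^2n^{2\tau}.
\end{equation}
These are the choices of CTW, with their requirement $\xi>\kappa+2w$ relaxed.
Let
\[
\nu=\tfrac12-\kappa-w-\tau\quad\text{and}\quad
\epsilon=\min\{\nu\gamma,\,1-2\kappa-w\}.
\]
Two more conditions are used, and only at the endpoint $w=\kappa/\varrho_1$.
\begin{itemize}
\item[(E.1)] $h\le c_0n^{-w}$, where $c_0>0$ is the constant in
Lemma~\ref{la2}.
\item[(E.2)] Either $\nu\gamma<1-2\kappa-w$, or $\E(Y^2|X_j)\le K_8$ almost
surely for all $j\in\M_*$.
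\end{itemize}
Condition (E.2) is automatic when $\gamma\le2$ and when $Y$ is bounded. All
constants below, including those implicit in $\asymp$ and $\lesssim$, are
independent of $n$, $p$, $s$ and $j$.

\begin{pn}\label{pn1}
Assume \textup{(A.1)--(A.6)}, \textup{(K)} and \eqref{tune}. If
$w=\kappa/\varrho_1$, assume also \textup{(E.1)} and \textup{(E.2)}. Then there
are positive constants $C$ and $n_0$ such that, for $n\ge n_0$,
\[
\max_{j\in\M_*}\Pb\{\ell_j(0)<\gamma_n\}\le\exp(-Cn^\epsilon).
\]
If \textup{(E.2)} is omitted, the bound holds with $n^\epsilon$ replaced by
$n^\epsilon/(\log n)^{2/\gamma}$.
\end{pn}

Summing over $j\in\M_*$ gives
$\Pb(\M_*\subset\widehat\M_{\gamma_n})\ge1-s\exp(-Cn^\epsilon)$ for $n\ge n_0$.
This yields the bound of CTW in its published form.

\begin{tm}\label{tm1}
Assume \textup{(A.1)--(A.6)}, \textup{(K)} and \eqref{tune}. If
$w=\kappa/\varrho_1$, assume also \textup{(E.1)} and \textup{(E.2)}. Let
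$\delta=\max\{2/\gamma-1,0\}$. Then there is a constant $C_1>0$ such that
\begin{equation}\label{main}
\begin{split}
\Pb(\M_*\subset\widehat\M_{\gamma_n})\ge1
&-s\exp\bigl\{-C_1n^{(1/2-\kappa-w-\tau)\gamma}\bigr\}\\
&-s\exp\bigl(-C_1n^{\min\{1-2\kappa-w,\,(1-\kappa-w)/(1+\delta)\}}\bigr).
\end{split}
\end{equation}
\end{tm}

Under these conditions sure screening holds whenever $\log p=o(n^\epsilon)$,
which is the dimensionality obtained by CTW. A bounded response, denoted there
by $\gamma=\infty$, satisfies (A.5) for every $\gamma$, so one can then take
$\epsilon=1-2\kappa-w$.

\section{Counterexamples}\label{s3}

None of (E.1), (E.2) and (K) can be deleted from Theorem~\ref{tm1}. For large
$n$, each example below meets every hypothesis listed in Theorem~1 of CTW and
violates \eqref{main}, whatever the value of $C_1$.

In all three, $p=s=1$, $r=0$, $\alpha=1$, and $X_1$ is uniform on $[-1,1]$.
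Given $X_1=x$, the response equals $\pm\sigma(x)$ with probabilities
$\{1\pm f_1(x)/\sigma(x)\}/2$. The function $f_1$ is odd, so $\E(Y)=0$. The
intervals of the partition have lengths between $n^{-\xi}/2$ and $n^{-\xi}$.
The first two examples use $\kappa=w=1/5$, $\tau=1/20$, $\xi=1$ and the kernel
$\K(u)=\frac34(1-u^2)_+$.

\begin{exa}[The constant in the bandwidth]\label{ex1}
Let $h=n^{-1/5}$, $\sigma\equiv1$ and $f_1(x)=h(1-|x|)\sin(\omega x/h)$, where
$\omega>0$ solves $\tan\omega=\omega$. The kernel averages this signal away,
and $\Pb(\M_*\subset\widehat\M_{\gamma_n})\to0$.
\end{exa}

\begin{exa}[The conditional second moment]\label{ex2}
Let $\gamma=8$, so that $\epsilon=2/5$. Put $d=n^{-1/5}$, and let $h$ be any
fixed positive multiple of $d$. For $|x|\le d$ let $f_1(x)=d\sin(\pi x/d)$ and
$\sigma(x)=(\log n)^{1/\gamma}$. Elsewhere let $f_1=0$ and $\sigma=1$. Then,
for large $n$,
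\[
\Pb(\M_*\not\subset\widehat\M_{\gamma_n})\ge
\tfrac14\exp\{-2n^{2/5}/(\log n)^{2/\gamma}\},
\]
whereas \eqref{main} would bound this probability by $2\exp(-C_1n^{2/5})$. The
logarithmic factor in Proposition~\ref{pn1} is therefore attained.
\end{exa}

\begin{exa}[An unbounded kernel]\label{ex3}
Let $\K(u)=\frac14|u|^{-1/2}I(0<|u|\le1)$, $f_1(x)=x/2$ and $\sigma\equiv1$,
with $\kappa=0$, $w=\tau=1/10$, $\xi=1/4$ and $\gamma=2$. Then, for large $n$,
$\Pb(\M_*\not\subset\widehat\M_{\gamma_n})\ge\exp(-Cn^{1/4}\log n)$, whereas
\eqref{main} would bound this probability by $2\exp(-C_1n^{3/5})$.
\end{exa}

\section{Discussion}\label{s4}

The proof uses a single property of empirical likelihood: weights with a small
likelihood ratio are close to uniform in total variation. Likewise, smoothness
serves only to make the peak of $|f_j|$ wide, which is why the order of the
kernel plays no part. The endpoint $w=\kappa/\varrho_1$ deserves attention
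because CTW single it out as the best choice. There the window is as wide as
the peak, and constants begin to matter.

We have treated only the sure screening theorem. The results of CTW on the size
of the selected set and on varying coefficient models are separate statements
and are not examined here. Also, Example~\ref{ex3} concerns boundedness, and we
do not claim that (K) is the weakest possible condition on the kernel.

\appendix

\section{Proofs of Proposition \ref{pn1} and Theorem \ref{tm1}}\label{sA}

Fix $j\in\M_*$ and drop it from $X_j$, $f_j$, $g_j$ and $U_{ij}$. Put
$d=n^{-\kappa/\varrho_1}$.

\begin{la}\label{la1}
If $\ell_j(x,0)<\infty$, then
$\bigl|\sum_iU_i(x)\bigr|\le\{n\ell_j(x,0)\}^{1/2}\max_i|U_i(x)|$.
\end{la}

\begin{proof}
Pinsker's inequality [Tsybakov (2009), Lemma~2.5] states that
$(\sum_i|q_i-\pi_i|)^2\le2\sum_iq_i\log(q_i/\pi_i)$ for probability vectors $q$
and $\pi$. Take $q_i=1/n$ and any $\pi$ that is feasible in \eqref{el}. Then
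\[
\Bigl|\sum_iU_i(x)\Bigr|=\Bigl|\sum_i(1-n\pi_i)U_i(x)\Bigr|
\le\Bigl\{-2n\sum_i\log(n\pi_i)\Bigr\}^{1/2}\max_i|U_i(x)|.
\]
Now take the infimum over $\pi$.
\end{proof}

\begin{la}\label{la2}
Assume \textup{(A.1)--(A.3)} and \textup{(A.6)}, with $\K$ integrable. There
are constants $c_2\ge c_0>0$ such that, if $h\le c_0d$, some interval
$J\subset\X$ of length $c_2d$ satisfies, after replacing $Y$ by $-Y$ if
necessary,
\[
\E\{U_1(x)\}\ge\tfrac12c_1K_3hn^{-\kappa}\qquad\text{for all }x\in J.
\]
\end{la}

\begin{proof}
Let $M=\|f\|_\infty\ge c_1d^{\varrho_1}$, and choose the sign of $Y$ so that
$f(x^*)=M$ for some $x^*$. Fix $\eta\in(0,1)$, and let $J_0\subset\X$ be an
interval of length $\theta d$ containing $x^*$. If the constant
$\theta=\theta(\eta)$ is small enough, then on $J_0$
\begin{equation}\label{flat}
f\ge(1-\eta)M\quad\text{and, if $r\ge1$,}\quad g\le g_0+\eta,
\qquad\text{where }g_0=\inf_{J_0}g.
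\end{equation}
For $r=0$ this holds because $K_1(\theta d)^\alpha\le K_1\theta^\alpha M/c_1$.
For $r\ge1$ it holds because $\|f'\|_\infty\lesssim M/d$ and
$\|g'\|_\infty\lesssim1/d$, by the Landau--Kolmogorov inequality
$d\|\phi'\|_\infty\lesssim\|\phi\|_\infty+d^r\|\phi^{(r)}\|_\infty$. (That
inequality is trivial for $r=1$. For $r\ge2$, the Taylor polynomial of degree
$r-1$ at $x$ is bounded by a multiple of the right-hand side on a subinterval
of length $(b-a)d$ containing $x$. Rescale this subinterval to $[0,1]$, where
differentiation is a bounded operator on polynomials of degree below $r$.)

Choose $R\ge1$ with $\int_{|u|>R}|\K|\le\eta$. Let $J$ be the middle third of
$J_0$, and put $c_2=\theta/3$ and $c_0=c_2/R$. Extend $F=fg$ by zero outside
$\X$. For $x\in J$,
\[
\K(u)\{F(x+hu)-Mg_0\}\ge
\begin{cases}
-\eta(K_4+1)M|\K(u)|,&|u|\le R,\\
-2K_4M|\K(u)|,&|u|>R.
\end{cases}
\]
The second line uses only $|F|\le K_4M$. In the first line $x+hu\in J_0$, where
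\eqref{flat} gives $F-Mg_0\ge-\eta K_4M$. This suffices when $\K(u)\ge0$. If
$\K(u)<0$, then $r\ge1$, and \eqref{flat} gives $F-Mg_0\le\eta M$. Integrating
and using $\int\K=1$, we obtain
\[
\E\{U_1(x)\}=h\int\K(u)F(x+hu)\,du
\ge hM\Bigl\{K_3-\eta(K_4+1)\int|\K|-2\eta K_4\Bigr\}.
\]
Take $\eta$ so small that the last factor is at least $K_3/2$.
\end{proof}

For the third lemma let $S=\exp(K_7|Y|^\gamma/2)$. By (A.5),
$\Pb(S>z)\le K_6z^{-2}$ for $z>1$. Integrating this tail gives
\begin{equation}\label{tail}
\E\{S\,I(|Y|>T)\}\le2K_6\exp(-K_7T^\gamma/2)\qquad(T>0).
\end{equation}

\begin{la}\label{la3}
Assume \textup{(A.5)}. Let $(V_i,Y_i)$ be independent copies of $(V,Y)$, where
$|V|\le|Y|$ and $\E(V)\ge2\mu>0$. If $L\ge1$ and $t\in(0,1]$ satisfy
$t\le\frac12K_7\min\{1,L^{\gamma-1}\}$ and $t\E(V^2)\le\mu/2$, then
\[
\Pb\Bigl(\sum_{i=1}^nV_i\le n\mu,\ \max_i|Y_i|\le L\Bigr)
\le\exp\bigl\{-nt\mu/2+2nK_6\exp(-K_7t^{-\gamma}/2)\bigr\}.
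\]
\end{la}

\begin{proof}
We have the pointwise inequality
\[
e^{-tV}I(|Y|\le L)\le1-tV+t^2V^2+S\,I(|Y|>1/t).
\]
If $|Y|\le1/t$, it follows from $e^{-z}\le1-z+z^2$ for $|z|\le1$. If $|Y|>1/t$,
the quadratic is positive and the left-hand side is at most $S$, because
$ty\le K_7y^\gamma/2$ for $1\le y\le L$. By \eqref{tail}, the expectation of
the left-hand side is thus at most
$1-3t\mu/2+2K_6\exp(-K_7t^{-\gamma}/2)$. By Markov's inequality, the
probability in the lemma is at most $e^{nt\mu}$ times the $n$th power of this
expectation. Finally use $1+z\le e^z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pn1}]
Let $n$ be large. Then $h\le c_0d$, either because $w>\kappa/\varrho_1$ or by
(E.1). So Lemma~\ref{la2} applies; changing the sign of $Y$ does not affect
$\ell_j$.

\emph{Step 1: reduction to one sum.} The interval $J$ contains
$N=\lfloor c_2d/h\rfloor\ge1$ consecutive intervals of length $h$, and
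$Nh\asymp d$. Since $\xi>w$, we can pick a point $x_k\in\X_n$ in the $k$th of
them. Put
\[
W(x)=\frac1{2K_0}\sum_{k=1}^N\K\Bigl(\frac{x-x_k}h\Bigr),\qquad V=W(X)Y,
\qquad V_i=\frac1{2K_0}\sum_{k=1}^NU_i(x_k).
\]
By (K) and (A.2), $|W|\le1$ and $\E|W(X)|\lesssim d$. Define
\[
\mu=\frac{c_1K_3Nhn^{-\kappa}}{8K_0}\asymp dn^{-\kappa}
\quad\text{and}\quad
L=\frac{2n\mu}{N(n\gamma_n)^{1/2}}\asymp n^\nu.
\]
Lemma~\ref{la2} gives $\E(V)\ge2\mu$. If $\ell_j(0)<\gamma_n$ and
$\max_i|Y_i|\le L$, then Lemma~\ref{la1} gives
$\sum_iU_i(x_k)\le K_0L(n\gamma_n)^{1/2}$ for every $k$, so that
$\sum_iV_i\le n\mu$. Hence
\begin{equation}\label{split}
\Pb\{\ell_j(0)<\gamma_n\}\le nK_6\exp(-K_7L^\gamma)
+\Pb\Bigl(\sum_iV_i\le n\mu,\ \max_i|Y_i|\le L\Bigr).
\end{equation}

\emph{Step 2: the second moment.} Take $T=(2K_7^{-1}\log n)^{1/\gamma}$ in
\eqref{tail}. Since $Y^2\lesssim S$,
\[
\E(V^2)\le T^2\E|W(X)|+\E\{Y^2I(|Y|>T)\}\lesssim dv_n,
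\qquad v_n=(\log n)^{2/\gamma}.
\]
If $\E(Y^2|X)\le K_8$, conditioning on $X$ gives the same bound with $v_n=1$.

\emph{Step 3: the choice of $t$.} Let
$\Delta=1-2\kappa-\kappa/\varrho_1-\epsilon$, so that
$\Delta\ge w-\kappa/\varrho_1\ge0$. For a constant $c\in(0,1]$ put
\[
t=cn^{\epsilon-1}/\mu\asymp cn^{-\kappa-\Delta}.
\]
This tends to zero polynomially, because $\Delta\ge w>0$ when $\kappa=0$. Using
$\epsilon\le\nu\gamma$ and Step~2,
\[
tL^{1-\gamma}\lesssim n^{\nu-1+\kappa+\kappa/\varrho_1}\le n^{-1/2}
\quad\text{and}\quad
t\E(V^2)/\mu\lesssim cv_nn^{-\Delta}.
\]
Under our hypotheses either $\Delta>0$ or we may take $v_n=1$. So
Lemma~\ref{la3} applies when $c$ is small, and \eqref{split} becomes
\[
\Pb\{\ell_j(0)<\gamma_n\}\le nK_6\exp(-K_7L^\gamma)
+\exp\{-cn^\epsilon/2+o(1)\}\le\exp(-Cn^\epsilon).
\]
Without (E.2), divide $t$ by $(\log n)^{2/\gamma}$. Lemma~\ref{la3} again
applies, and it gives the last assertion.
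\end{proof}

\begin{proof}[Proof of Theorem \ref{tm1}]
At least one of the two exponents of $n$ in \eqref{main} is at most $\epsilon$.
For $n\ge n_0$ and any $C_1\le C$, the result therefore follows from
Proposition~\ref{pn1} and the union bound. The case $s=0$ is trivial. For
$s\ge1$ and $n<n_0$, a small enough $C_1$ makes both exponentials at least
$1/2$, and the right-hand side of \eqref{main} is then nonpositive.
\end{proof}

The sum over windows serves only to absorb the factor $v_n$. If
$\nu\gamma<1-2\kappa-w$, which is always so for $\gamma\le2$, the same proof
works with $N=1$, with $\|\K\|_\infty$ in place of $K_0$, and with $h$ and $w$
in place of $d$ and $\kappa/\varrho_1$ in the estimates of Steps 1--3. In that
case (K) can be weakened to boundedness and integrability of $\K$.

\section{Verification of the counterexamples}\label{sB}

The first two examples rest on the following lemma.

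\begin{la}\label{la4}
In the setting of Section~\ref{s3}, let $\K(u)=\frac34(1-u^2)_+$,
$h\asymp n^{-1/5}$, $\xi=1$ and $1\le\sigma\le\log n$. If
$|\E\{U_1(x)\}|\le(h/n)^{1/2}$ for all $x\in\X_n$, then
$\ell_1(0)\lesssim(\log n)^4$ with probability tending to one.
\end{la}

\begin{proof}
Write $U_i=U_i(x)$. We have $|U_i|\le\log n$ and
$h\lesssim\E(U_i^2)\lesssim h(\log n)^2$, uniformly in $x\in[-1,1]$. Apply
Bernstein's inequality and a union bound over the $O(n)$ points of $\X_n$. With
probability tending to one, at all these points,
\[
\Bigl|\sum_iU_i\Bigr|\le(nh)^{1/2}(\log n)^2\quad\text{and}\quad
\sum_iU_i^2\gtrsim nh.
\]
Put $\beta=\sum_iU_i/\sum_iU_i^2$. On this event $\max_i|\beta U_i|\le1/2$ for
large $n$. The weights $\pi_i$ proportional to $1-\beta U_i$ are feasible in
\eqref{el}, and $n\pi_i\ge1-\beta U_i$ because $\beta\sum_iU_i\ge0$. Since
$-\log(1-z)\le z+z^2$ for $|z|\le1/2$,
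\[
\ell_1(x,0)\le2\sum_i(\beta U_i+\beta^2U_i^2)
=\frac{4(\sum_iU_i)^2}{\sum_iU_i^2}\lesssim(\log n)^4.\qedhere
\]
\end{proof}

\begin{proof}[Verification of Example \ref{ex1}]
The function $f_1$ has Lipschitz constant at most $1+\omega$, and
$\|f_1\|_\infty\ge n^{-1/5}/2$ for large $n$. We have
\[
\E\{U_1(x)\}=\frac{h^2}2\int\K(u)(1-|x+hu|)_+\sin(\omega x/h+\omega u)\,du.
\]
Replacing $(1-|x+hu|)_+$ by $1-|x|$ changes the integral by at most $h$. The
new integral vanishes, because $\K$ is even and
$\int\K(u)\cos(\omega u)\,du=3(\sin\omega-\omega\cos\omega)/\omega^3=0$. Thus
$|\E\{U_1(x)\}|\le h^3=(h/n)^{1/2}$. By Lemma~\ref{la4}, $\ell_1(0)<\gamma_n$
with probability tending to one.
\end{proof}

\begin{proof}[Verification of Example \ref{ex2}]
Here $f_1$ has Lipschitz constant $\pi$ and $\|f_1\|_\infty=n^{-1/5}$. Since
$|Y|^\gamma\le\log n$ and $\Pb(|Y|>1)=n^{-1/5}$, condition (A.5) holds with
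$K_6=2$ and $K_7=1/5$. Let $\mathbb Q$ be the law of the sample when $f_1$ is
replaced by zero and $\sigma$ is kept, and let $B=\{\ell_1(0)<\gamma_n\}$. By
Lemma~\ref{la4}, $\mathbb Q(B)\ge1/2$ for large $n$. The Kullback--Leibler
divergence satisfies
\[
D(\mathbb Q\,\|\,\Pb)
=-\frac n2\,\E\log\Bigl\{1-\frac{f_1^2(X_1)}{\sigma^2(X_1)}\Bigr\}
\le\frac{nd^3}{(\log n)^{2/\gamma}}=\frac{n^{2/5}}{(\log n)^{2/\gamma}}.
\]
The log-sum inequality, applied on $B$ and on its complement, gives
$D(\mathbb Q\,\|\,\Pb)\ge\mathbb Q(B)\log\{1/\Pb(B)\}-\log2$. Hence
$\Pb(B)\ge\frac14\exp\{-2D(\mathbb Q\,\|\,\Pb)\}$, as claimed.
\end{proof}

\begin{proof}[Verification of Example \ref{ex3}]
The set $\X_n$ has $G\asymp n^{1/4}$ points. Assign disjoint pairs of sample
indices to these points, and consider the following event. The two observations
assigned to each point lie at distance between $n^{-6}$ and $2n^{-6}$ from it
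and have responses $+1$ and $-1$. All unassigned observations lie at distance
at least $n^{-2}$ from $\X_n$. This event has probability at least
$(n^{-6}/8)^{2G}(1-Gn^{-2})^n\ge\exp(-Cn^{1/4}\log n)$.

On this event fix $x\in\X_n$. For its assigned pair, $U_i(x)$ takes values
$A_+$ and $-A_-$, where $A_\pm\asymp h^{1/2}n^3$ and
$2^{-1/2}\le A_+/A_-\le2^{1/2}$. The other $U_i(x)$ have a sum
$A_0=O(h^{1/2}n^2)$. So $\beta=(A_--A_+-A_0)/(A_++A_-)$ satisfies
$|\beta|\le1/2$ for large $n$. Give the pair the weights $(1\pm\beta)/n$ and
every other observation the weight $1/n$. These weights are feasible in
\eqref{el}, so $\ell_1(x,0)\le2\log(4/3)$. Therefore $\ell_1(0)<\gamma_n$ for
large $n$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}
\small
\item Chang, J., Tang, C.~Y. and Wu, Y. (2013). Marginal empirical likelihood
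and sure independence feature screening. \emph{Ann. Statist.} \textbf{41}
2123--2148.
\item Chang, J., Tang, C.~Y. and Wu, Y. (2016). Local independence feature
screening for nonparametric and semiparametric models by marginal empirical
likelihood. \emph{Ann. Statist.} \textbf{44} 515--539. arXiv:1502.07061.
\item D\"umbgen, L. and Spokoiny, V.~G. (2001). Multiscale testing of
qualitative hypotheses. \emph{Ann. Statist.} \textbf{29} 124--152.
\item Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence
screening in sparse ultra-high-dimensional additive models. \emph{J. Amer.
Statist. Assoc.} \textbf{106} 544--557.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh
dimensional feature space. \emph{J. R. Stat. Soc. Ser. B} \textbf{70} 849--911.
\item Fuk, D.~Kh. and Nagaev, S.~V. (1971). Probability inequalities for sums
of independent random variables. \emph{Theory Probab. Appl.} \textbf{16}
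643--660.
\item Garivier, A., Hadiji, H., M\'enard, P. and Stoltz, G. (2022).
KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a
distribution-dependent and a distribution-free viewpoints. \emph{J. Mach.
Learn. Res.} \textbf{23}. arXiv:1805.05071.
\item Owen, A.~B. (1988). Empirical likelihood ratio confidence intervals for a
single functional. \emph{Biometrika} \textbf{75} 237--249.
\item Owen, A.~B. (2001). \emph{Empirical Likelihood}. Chapman \& Hall/CRC.
\item Petrov, V.~V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford
Univ. Press.
\item Ram, A. and Ramdas, A. (2026). An asymptotic law of the iterated
logarithm for $\mathrm{KL}_{\inf}$. arXiv:2602.05259.
\item Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks.
\emph{Ann. Statist.} \textbf{36} 1346--1374.
\item Saulis, L. and Statulevi\v{c}ius, V.~A. (1991). \emph{Limit Theorems for
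Large Deviations}. Kluwer.
\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.
\end{list}

\end{document}
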